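\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On transversals of convex sets shattered by halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite family of convex sets in $\R^d$ is shattered if, for every subfamily, some halfspace contains the members of this subfamily and no other member. Grelier, Ilchi, Miltzow and Smorodinsky constructed arbitrarily large shattered families in the plane, and made them disjoint in $\R^3$ by stacking them along a line. We ask whether shattering forces such an alignment, and we show that it does. For every fixed $d\ge2$, a shattered family of $n$ convex sets in $\R^d$ can be pierced by a number of $(d-2)$-flats that depends only on $d$, and a single $(d-2)$-flat meets $n-o(n)$ of the sets. The dimension $d-2$ cannot be lowered. Consequently, a family in which no $(d-2)$-flat meets more than $t$ sets has VC-dimension at most $(1+o(1))t$ as $t\to\infty$, and this is asymptotically tight. In the plane, one point lies in all but a bounded number of the sets of a shattered family. In contrast, for every fixed $d\ge3$ we construct shattered families in which every $(d-2)$-flat misses $\Omega(\log n/\log\log n)$ sets.
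\end{abstract}

\section{Introduction}

Halfspaces in $\R^d$ shatter at most $d+1$ points. Many sampling results in computational geometry and learning theory rest on this fact. \citet{GIMS} replaced the points by convex sets, so that a halfspace picks out the sets it contains. They showed that the VC-dimension is then unbounded in the plane, that it is at most $3$ for pairwise disjoint sets in the plane, and that it is again unbounded for pairwise disjoint sets in $\R^3$. Thus disjointness controls the VC-dimension in the plane, and it is not clear what takes its place in higher dimensions.

Their example in $\R^3$ has a special shape. It consists of the sets of the planar example, placed one above the other. In this paper we ask whether this is unavoidable. \emph{Must the sets of a large shattered family in $\R^3$ lie along a line? In $\R^d$, must they lie along a flat of dimension $d-2$?} We show that the answer is yes, up to a vanishing fraction of the sets. We also show that the number of exceptions is bounded only in the plane.

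\paragraph*{Preliminaries and Previous Work}
All families are finite, $d\ge2$, and $[n]=\{1,\dots,n\}$. Halfspaces may be open or closed. A $k$-flat is an affine subspace of dimension $k$. Some flats \emph{pierce} a family if every member meets one of them.

\begin{definition}[VC-dimension]
Let $\C$ be a family of convex sets in $\R^d$. A halfspace $h$ \emph{realizes} the subfamily $\{C\in\C\mid C\subseteq h\}$. The family is \emph{shattered} if each of its subfamilies is realized. The \emph{VC-dimension} of $\C$ is the largest size of a shattered subfamily.
\end{definition}

\begin{definition}[Stabbing number]
The \emph{stabbing number} of $\C$ is the largest number of members of $\C$ that are met by one $(d-2)$-flat.
\end{definition}

In the plane, stabbing number $1$ means pairwise disjointness. This is the case settled by \citet{GIMS}, who deduced that a shattered planar family of $n$ sets has at least $n(n-3)/6$ intersecting pairs. In $\R^d$, families of stabbing number at most $d-1$ are the $(d-2)$-separated families of geometric transversal theory. \citet{CGPPSW} showed that the common supporting hyperplanes of strictly convex bodies in such a family behave much as they do for points. This approach does not extend to stabbing number $d$, since two intersecting sets in the plane can already have any number of common tangents. We are not aware of an earlier bound on the VC-dimension in terms of a stabbing number $t\ge d$.

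Bounded piercing numbers are usually obtained from weak $\eps$-nets. That tool is not available here: \citet{CGH} proved that weak $\eps$-nets of bounded size do not exist for lines and convex sets in $\R^3$. Our starting point is instead a Ramsey-type theorem of \citet{Por} on sequences of vectors, which we apply to the realizing halfspaces. We then construct flats that meet the convex sets which alternate often enough between lying and not lying in these halfspaces. A model for this step is the construction of weak $\eps$-nets for points in convex position, where suitably interleaved points force a prescribed point into their convex hull, see \citet{AKNSS}.

\paragraph*{Results}
Our two main theorems hold for arbitrary convex sets, with no assumption on their shape or position.

\begin{theorem}\label{thm:pierce}
For every $d\ge2$ there is a number $M(d)$ such that every shattered family of convex sets in $\R^d$ can be pierced by $M(d)$ flats of dimension $d-2$.
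\end{theorem}

\begin{theorem}\label{thm:one}
For every $d\ge2$ and $\eps>0$ there is a number $n_0$ such that, in every shattered family of $n\ge n_0$ convex sets in $\R^d$, at least $(1-\eps)n$ sets are met by a single $(d-2)$-flat.
\end{theorem}

The numbers $M(d)$ and $n_0$ come from Ramsey's theorem and are very large. The next theorem shows that Theorem~\ref{thm:one} has a converse, and that $d-2$ is the right dimension.

\begin{theorem}\label{thm:converse}
If a $(d-2)$-flat meets the open convex sets $C_1,\dots,C_n\subseteq\R^d$, then there are convex sets $C_i'\subseteq C_i$ that form a shattered family. Moreover, for $d\ge3$ there are arbitrarily large shattered families in $\R^d$ in which every $(d-3)$-flat meets at most $d-2$ sets.
\end{theorem}

Finally, we determine the dimensions in which one flat suffices for all but a bounded number of sets.

\begin{theorem}\label{thm:plane}
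There is a constant $c$ such that, in every shattered family of convex sets in the plane, all but at most $c$ sets have a common point.
\end{theorem}

\begin{theorem}\label{thm:missed}
Fix $d\ge3$. For all large $n$ there is a shattered family of $n$ convex polytopes in $\R^d$ such that every $(d-2)$-flat misses at least $(1-o(1))\log n/\log\log n$ of them.
\end{theorem}

Together these theorems show that the stabbing number is the parameter that replaces disjointness.

\begin{corollary}\label{cor:vc}
Fix $d\ge2$, and let $\C$ be a family of convex sets in $\R^d$ with stabbing number $t$. The VC-dimension of $\C$ is at most $M(d)\,t$, and at most $(1+o(1))t$ as $t\to\infty$. For $d=2$ it is at most $t+c$. Conversely, if the sets are open, they can be shrunk to convex subsets so that the VC-dimension becomes at least $t$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:pierce}, \ref{thm:one} and~\ref{thm:plane} to a largest shattered subfamily. The converse follows from Theorem~\ref{thm:converse}.
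\end{proof}

\paragraph*{Algorithmic Applications}
\citet{GIMS} gave applications to hitting sets for segments and to range counting for disjoint sets, both in the plane. These now extend to families of bounded stabbing number in any fixed dimension. In both statements the hidden constants depend only on $d$ and $t$.

\begin{corollary}
Fix $d$ and $t$. Let $\C$ be a family of convex sets in $\R^d$ with stabbing number at most $t$, and let $H$ be a finite set of halfspaces, each given with the nonempty list of members of $\C$ that it contains. The problem of finding a smallest subfamily with a member inside each halfspace of $H$ has a polynomial-time $O(\log(2k))$-approximation, where $k$ is the optimum.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:vc} with the algorithm of \citet{BG} for hypergraphs of bounded VC-dimension.
\end{proof}

\begin{corollary}
Fix $d$ and $t$, and let $\C$ be a nonempty family of convex sets in $\R^d$ with stabbing number at most $t$. For $0<\eps<1$ there is a sample of $O(1/\eps^2)$ members of $\C$ that estimates, for every halfspace, the fraction of $\C$ contained in it up to an additive error $\eps$.
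\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:vc} with the sampling bound of \citet{LLS}.
\end{proof}

\paragraph*{Structure}
Section~\ref{sec:stack} contains the short proof of Theorem~\ref{thm:converse}. In Section~\ref{sec:mixed} we construct the piercing flats. In Section~\ref{sec:pierce} we use them to prove Theorems~\ref{thm:pierce}, \ref{thm:one} and~\ref{thm:plane}. Section~\ref{sec:missed}, which can be read independently, proves Theorem~\ref{thm:missed}.

\section{Stacking sets along a flat}\label{sec:stack}

This section is a direct adaptation of the stacking construction of \citet{GIMS}. We use their result that for every $n$ there is a shattered family of compact convex sets $D_1,\dots,D_n$ in the plane.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For any $\delta>0$ and any $z_1,\dots,z_n\in\R^{d-2}$, the sets $(\delta D_i)\times\{z_i\}$ are shattered by halfspaces of the form $h\times\R^{d-2}$. For the first claim, choose coordinates in which the given flat is $\{0\}\times\R^{d-2}$, choose $z_i$ with $(0,z_i)\in C_i$, and take $\delta$ small. For the second claim, take the $z_i$ in general position. The projection of a $(d-3)$-flat to $\R^{d-2}$ lies in a hyperplane, so it contains at most $d-2$ of the $z_i$.
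\end{proof}

\section{Mixed convex sets}\label{sec:mixed}

We describe halfspaces by affine functions on $\R^d$. These form a vector space of dimension $d+1$. Put
\[\Lambda=4^{d+1}d\qquad\text{and}\qquad Q=d\Lambda .\]

\begin{definition}[Stretched sequence]
A sequence $v_1,\dots,v_m$ of affine functions is \emph{stretched} if there is a basis $e_0,\dots,e_d$ of the affine functions such that $v_j=\sum_{k=0}^d b_k(j)e_k$ with all $b_k(j)>0$, and the ratios $\rho_k(j)=b_k(j)/b_{k-1}(j)$ satisfy $\rho_k(j+1)\ge Q\rho_k(j)$ for all $k\in[d]$ and $j<m$.
\end{definition}

The following lemma is due to \citet[Theorem~1.3]{Por}. We include a short proof for completeness.

\begin{lemma}[P\'or]\label{lem:por}
For all $d$ and $m$ there is an $N$ such that every sequence of $N$ affine functions on $\R^d$, any $d+1$ of which are linearly independent, has a stretched subsequence of length $m$.
\end{lemma}

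\begin{proof}
For a set $I$ of $d+1$ indices, let $\langle I\rangle$ be the determinant of the corresponding vectors, taken in increasing order. By Ramsey's theorem we pass to a long subsequence on which these determinants have the same sign, and we choose the orientation that makes them positive. For a set $I$ of $d+3$ indices and $k\in[d]$, let $p<q<r<s$ be its elements in positions $k,\dots,k+3$, and let $H$ consist of the other $d-1$ elements. Define
\[\chi_k(I)=\frac{\langle Hpr\rangle\langle Hqs\rangle}{\langle Hpq\rangle\langle Hrs\rangle}.\]
By Ramsey's theorem again, we may assume that for each $k$ the inequality $\chi_k(I)\ge Q$ holds for all $I$ or for none, and that the sequence is still long.

We claim that it holds for all $I$. Let $H$ consist of the first $k-1$ and the last $d-k$ indices. Modulo the span of the vectors indexed by $H$, the other vectors become planar vectors $w_i$ with $\det(w_i,w_j)=\langle Hij\rangle>0$ for $i<j$. They lie in the cone spanned by the first and the last of them. Thus, in suitable coordinates, $w_i$ is a positive multiple of $(1,x_i)$, with $x_i$ increasing, and
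\[\chi_k(Hpqrs)=\frac{x_r-x_p}{x_q-x_p}\cdot\frac{x_s-x_q}{x_s-x_r}.\]
Both factors exceed $1$. A shortest gap between consecutive $x_i$ has at least $Q+1$ further points on one side. If they are on the right, let $p,q$ bound this gap and let $r,s$ be the last two indices. Then the first factor is at least $Q$. The other case is symmetric. This proves the claim.

For $0\le k\le d$, let $b_k(v)$ be the determinant of the first $k$ vectors, then $v$, then the last $d-k$ vectors. The linear form $b_k$ vanishes on the first $k$ vectors and not on the next one. Hence $b_0,\dots,b_d$ are independent, and we let $e_0,\dots,e_d$ be the dual basis. Discard the first $d$ and the last $d$ vectors. All $b_k$ are positive on the remaining ones. If $j<j'$ are remaining indices, then $\rho_k(j')/\rho_k(j)=\chi_k(I)\ge Q$, where $I$ consists of the first $k$ indices, $j$, $j'$, and the last $d-k+1$ indices.
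\end{proof}

Consider a stretched sequence of length $m=gT$, where $g\ge2$. Divide $[m]$ into $T$ \emph{blocks} of $g$ consecutive indices. An index $j$ \emph{accepts} a convex set $C$ if $v_j\ge0$ on $C$, and \emph{rejects} it otherwise. We call $C$ \emph{mixed} if every block contains an index that accepts $C$ and an index that rejects $C$. The next lemma is the core of the paper. Note that its flats do not depend on the convex set.

\begin{lemma}\label{lem:mixed}
For every $d\ge2$ and $0<\eps<1$ there is a $T$ with the following property. For every $g\ge2$ and every stretched sequence of length $gT$, there are $(d-2)$-flats $Z_1,\dots,Z_T$, not necessarily distinct, such that every mixed convex set meets at least $(1-\eps)T$ of them. If $d=2$, then in addition all mixed convex sets have a common point.
\end{lemma}

Before proving it, we define the flats and give a criterion for meeting them. For a point $x$ and an index $j$, we call $b_r(j)e_r(x)$ the \emph{term $r$ of $x$ at $j$}, and its absolute value the \emph{size} of the term. The terms add up to $v_j(x)$. They are not all zero, since the constant function $1$ lies in the span of the $e_r$. We will repeatedly use that
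\begin{equation}\label{eq:growth}
\frac{b_s(j')}{b_r(j')}\ \ge\ Q\,\frac{b_s(j)}{b_r(j)}\qquad\text{for } r<s \text{ and } j<j'.
\end{equation}
The \emph{lead} of $x$ at $j$ is the largest $r$ for which term $r$ has maximum size. By~\eqref{eq:growth}, the lead is nondecreasing in $j$, an observation also used by \citet{Por}. So it changes at most $d$ times. We say that $x$ is \emph{steady} on an interval of indices if its lead is constant there.

A \emph{witness} for $C$ at $j$ is a point $y\in C$ with $v_j(y)<0$. Its \emph{type} is the number $k$ of its most negative term at $j$, with ties broken arbitrarily. Since the terms have a negative sum,
\begin{equation}\label{eq:type}
e_k(y)<0\qquad\text{and}\qquad b_r(j)|e_r(y)|\le d\,b_k(j)|e_k(y)|\quad\text{for all } r .
\end{equation}

Given indices $\tau_d<\tau_{d-1}<\dots<\tau_1$, define
\[\varphi_k=\prod_{r=1}^k\rho_r(\tau_r),\qquad f=\sum_{k=0}^d\varphi_ke_k,\qquad \tilde f=\sum_{k=0}^d4^k\varphi_ke_k,\]
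where $\varphi_0=1$. Let $Z(\tau)$ be the common zero set of $f$ and $\tilde f$. These two affine functions are linearly independent, so $Z(\tau)$ is empty or a $(d-2)$-flat. The order of the $\tau_k$ is reversed on purpose. It makes $f$ amplify term $k$ of any witness between $\tau_{k+1}$ and $\tau_k$.

\begin{lemma}[Three witnesses]\label{lem:three}
Let $C$ be convex, and let $J=[\alpha,\beta]$ be an interval of indices. Suppose that $\tau_d,\dots,\tau_1$ and some index accepting $C$ lie strictly between $\alpha$ and $\beta$. Suppose that $C$ has a witness $x$ at an index greater than $\beta$ and a witness $z$ at an index smaller than $\alpha$, both of type $k$ and both steady on $J$. Then $1\le k\le d-1$. If $C$ also has a witness $y$ of type $k$ at an index strictly between $\tau_{k+1}$ and $\tau_k$, then $C$ meets $Z(\tau)$.
\end{lemma}

\begin{proof}
Call a point $p$ \emph{$a$-pure} if $\varphi_a|e_a(p)|\ge\Lambda\varphi_r|e_r(p)|$ for all $r\ne a$. By the choice of $\Lambda$, such a point satisfies
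\[f(p)=(1+\eta)\varphi_ae_a(p),\qquad \tilde f(p)=(1+\tilde\eta)4^a\varphi_ae_a(p),\qquad |\eta|,|\tilde\eta|\le\tfrac14 .\]
So $f(p)$ has the sign of $e_a(p)$, and the slope $\tilde f(p)/f(p)$ lies in $[\frac35 4^a,\frac53 4^a]$. These intervals are disjoint and increase with $a$.

Let $a$ be the lead of $x$ on $J$. All $\tau_r$ lie strictly between $\alpha$ and $\beta$, so
\[\frac{\varphi_r}{\varphi_a}\le\frac1Q\,\frac{b_r(\beta)}{b_a(\beta)}\quad\text{for } r>a,\qquad
\frac{\varphi_r}{\varphi_a}\le\frac1Q\,\frac{b_r(\alpha)}{b_a(\alpha)}\quad\text{for } r<a.\]
Since term $a$ has maximum size at both $\alpha$ and $\beta$, the point $x$ is $a$-pure. By~\eqref{eq:growth}, at the accepting index inside $J$ the size of term $a$ is at least $Q>d$ times that of any other term. The terms have a nonnegative sum there, so $e_a(x)>0$. In particular $a\ne k$. If $a>k$, then at the index where $x$ is a witness, the size of term $a$ would be at least $Q$ times that of term $k$. This contradicts~\eqref{eq:type}, so $a<k$.

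In the same way, $z$ is $a'$-pure with $e_{a'}(z)>0$ for some $a'>k$. It follows that $1\le k\le d-1$.

Now let $y$ be a witness of type $k$ at $j$, where $\tau_{k+1}<j<\tau_k$. We have $\rho_s(\tau_s)\le\rho_s(j)/Q$ for $s>k$, and $\rho_s(\tau_s)\ge Q\rho_s(j)$ for $s\le k$. Hence
\[\frac{\varphi_r}{\varphi_k}\le\frac1Q\,\frac{b_r(j)}{b_k(j)}\qquad\text{for all } r\ne k.\]
By~\eqref{eq:type} and $Q=d\Lambda$, the point $y$ is $k$-pure, and $f(y)<0$.

Consider the affine map $\Phi=(f,\tilde f)$. The vectors $\Phi(x)$, $-\Phi(y)$ and $\Phi(z)$ have positive first coordinates and strictly increasing slopes. So $-\Phi(y)$ is a positive combination of $\Phi(x)$ and $\Phi(z)$. Therefore $\Phi$ vanishes at a point of the triangle $xyz$, which is contained in $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Let $L=\lceil6d^2/\eps\rceil$ and $T=L^{d+1}$. Number the blocks from $1$ to $T$, and group them into $L$ \emph{windows} of $L^d$ consecutive blocks. For a block $u$ and $k\in[d]$, let $\tau_k$ be the first index of block $u+L^{d-k}$, and put $Z_u=Z(\tau)$. If $u+L^{d-1}>T$ or $Z(\tau)$ is empty, let $Z_u$ be any $(d-2)$-flat.

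Let $C$ be mixed. In every block $u$, choose a rejecting index and a witness $y_u$ at it. The \emph{type} of the block is the type of $y_u$. A block is \emph{extreme} if it is the first or the last block of its type. We call a block $u$ \emph{bad} in each of the following cases.
\begin{itemize}
\item[(a)] It is one of the last $L^{d-1}$ blocks of its window.
\item[(b)] Its window contains an extreme block, or the witness of some extreme block is not steady on its window.
\item[(c)] It has a type $k$ with $1\le k\le d-1$, and no block of type $k$ lies strictly between $u+L^{d-k-1}$ and $u+L^{d-k}$.
\end{itemize}
Case (a) applies to $T/L$ blocks. There are at most $2(d+1)$ extreme blocks. Each lies in one window, and its witness fails to be steady on at most $d$ windows. So (b) applies to at most $2(d+1)^2T/L$ blocks.

For (c), fix $k$ and put $A=L^{d-k-1}$. Cut $[T]$ into intervals of length $LA$. Let $u'$ be the last block of type $k$ in one of them. If a block $u$ of type $k$ in this interval satisfies (c), then $u\le u'<u+LA$, and therefore $u'\le u+A$. So the interval contains at most $A+1\le2A$ such blocks. Summing over the intervals and over $k$, we see that (c) applies to at most $2(d-1)T/L$ blocks. In total, at most $(2d^2+6d+1)T/L\le\eps T$ blocks are bad.

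Suppose that $u$ is not bad. Let $k$ be its type and let $J$ be the interval of indices in its window. Since (a) fails, all $\tau_r$ lie in the interior of $J$. So does an accepting index, as $C$ is mixed. Since (b) fails, the first and the last block of type $k$ lie on opposite sides of $J$, and their witnesses are steady on $J$. Lemma~\ref{lem:three} gives $1\le k\le d-1$. Since (c) fails, there is also a witness of type $k$ strictly between $\tau_{k+1}$ and $\tau_k$. Thus $C$ meets $Z_u$.

It remains to prove the statement for $d=2$. Let $3\le u\le T-2$, let $k$ be the type of $u$, and let $j$ be an accepting index in block $u-1$. By~\eqref{eq:growth} and~\eqref{eq:type}, each term $r>k$ of $y_u$ at $j$ has at most $d/Q$ times the size of term $k$. In particular, the lead of $y_u$ at $j-1$ is at most $k$. If it were equal to $k$, then each term $r<k$ at $j$ would have at most $1/Q$ times the size of term $k$. This would give $v_j(y_u)<0$, although $j$ accepts $C$. So the lead of $y_u$ is smaller than $k$ on all blocks up to $u-2$. Symmetrically, it is larger than $k$ on all blocks from $u+2$ on.

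For $d=2$ this forces $k=1$, and the two leads are $0$ and $2$. Let $J$ consist of the blocks $5$, $6$ and $7$. Let $\tau_2$ be the last index of block $5$, and let $\tau_1$ be the first index of block $7$. Lemma~\ref{lem:three}, applied to $y_9$, $y_3$ and $y_6$, shows that $C$ meets $Z(\tau)$. This set is a single point, and it does not depend on $C$.
\end{proof}

\section{Piercing shattered families}\label{sec:pierce}

Let $C_1,\dots,C_n$ be a shattered family in $\R^d$. For every $S\subseteq[n]$, fix a halfspace that realizes $\{C_i\mid i\in S\}$, and for every $i\notin S$ fix a point of $C_i$ outside this halfspace. Replace each $C_i$ by the convex hull of the points fixed in it. The new family is still shattered, and it suffices to pierce it. So we assume that the $C_i$ are polytopes.

Let $U_S$ be the set of affine functions whose minimum on $C_i$ is positive for $i\in S$ and negative for $i\notin S$. This set is open. It is nonempty, as one sees by shifting the realizing halfspace slightly.

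Fix $0<\eps<1$ and take $T$ from Lemma~\ref{lem:mixed}. Choose $g\ge2$ with $T2^{1-g}\le\eps$, and take $N$ from Lemma~\ref{lem:por} for $m=gT$. These numbers depend only on $d$ and $\eps$. A \emph{selection} is an $m$-element subset $\pi\subseteq[N]$, divided in increasing order into $T$ blocks of size $g$. A word in $\{0,1\}^N$ is \emph{$\pi$-mixed} if it takes both values on every block. The probability $p$ that a uniformly random word is not $\pi$-mixed does not depend on $\pi$, and $0<p\le\eps$.

\begin{lemma}\label{lem:matrix}
For every $0/1$ matrix with $n$ rows and $N$ columns, there are a selection $\pi$ and a list of $T$ flats of dimension $d-2$ such that, whenever row $i$ is $\pi$-mixed, $C_i$ meets at least $(1-\eps)T$ of the flats. If $d=2$, all these sets $C_i$ have a common point.
\end{lemma}

\begin{proof}
Let $S_j$ be the set of rows with a $1$ in column $j$. The sets $U_{S_j}$ are open and nonempty. Hence we can choose $v_j\in U_{S_j}$ so that any $d+1$ of them are linearly independent, even if some columns coincide. Let $\pi$ be the index set of a stretched subsequence given by Lemma~\ref{lem:por}. If row $i$ is $\pi$-mixed, then $C_i$ is mixed for this subsequence. Now apply Lemma~\ref{lem:mixed}.
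\end{proof}

For each matrix we fix one such $\pi$ and call it \emph{the} selection of the matrix.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take a matrix in which every word occurs at least $\lfloor n/2^N\rfloor$ times as a row. Whatever its selection $\pi$ is, at least $(1-\eps)(n-2^N)$ rows are $\pi$-mixed. By averaging, one of the $T$ flats meets at least $(1-\eps)^2(n-2^N)$ sets. As $\eps$ is arbitrary and $N$ does not depend on $n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $\eps=1/4$. Take a maximal collection of pairwise disjoint subfamilies, each consisting of at most three sets with empty intersection, and let $r$ be their number. By Helly's theorem, the remaining sets have a common point. By Lemma~\ref{lem:matrix}, every matrix has a selection $\pi$ such that each of the $r$ subfamilies contains a set whose row is not $\pi$-mixed. For a fixed $\pi$ and a uniformly random matrix, this has probability at most $(3p)^r\le(3/4)^r$. There are at most $2^N$ selections, so $2^N(3/4)^r\ge1$. Hence $r\le3N$, and we can take $c=9N$.
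\end{proof}

To pierce every set in higher dimensions, we combine two matrices. We need a known bound on intersecting families, which comes from Frankl's random walk method, see \citet{Frankl}. We give a direct proof. Let $\mu_p$ be the distribution of a random subset of $[n]$ that contains each element independently with probability $p$.

\begin{lemma}\label{lem:frankl}
Let $0<p\le1/2$, $q=1-p$, and let $s\ge0$ be an integer. If $\mathcal A,\mathcal B\subseteq2^{[n]}$ satisfy $|A\cap B|\ge s$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $\mu_p(\mathcal A)\mu_p(\mathcal B)\le(p/q)^{2s}$.
\end{lemma}

\begin{proof}
We use induction on $n$. The cases $s=0$ and $n=0$ are trivial. Let $a_1$ and $a_0$ be the probabilities of $\mathcal A$ conditioned on the presence and on the absence of the element $n$. Define $b_1$ and $b_0$ likewise for $\mathcal B$, and put $\gamma=(p/q)^{2s}$. By induction, $a_0b_0$, $a_0b_1$ and $a_1b_0$ are at most $\gamma$, and $a_1b_1\le\gamma q^2/p^2$. So $x=a_0b_0/\gamma$ and $y=a_1b_1/\gamma$ satisfy $x\le1$, $y\le q^2/p^2$ and $xy\le1$. Moreover,
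\[\mu_p(\mathcal A)\mu_p(\mathcal B)/\gamma\le q^2x+2pq+p^2y .\]
It suffices to show that $q^2x+p^2y\le q^2+p^2$. This is clear if $y\le1$. Otherwise the left side is at most $q^2/y+p^2y$. This function of $y$ is convex, and it equals $q^2+p^2$ at $y=1$ and at $y=q^2/p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pierce}]
Let $\eps=1/4$. Some $\pi$ is the selection of at least a $2^{-N}$ fraction of all matrices. For each of these matrices, take the set of rows that are not $\pi$-mixed, and let $\mathcal A$ be the family of these sets. In a uniformly random matrix, the set of rows that are not $\pi$-mixed has distribution $\mu_p$. Hence
\[\mu_p(\mathcal A)\ge2^{-N}>3^{-N}\ge\Big(\frac p{1-p}\Big)^N .\]
By Lemma~\ref{lem:frankl}, two members of $\mathcal A$, possibly equal, share fewer than $N$ elements. The $2T$ flats of two corresponding matrices therefore miss fewer than $N$ sets. We pierce these one by one, and obtain $M(d)\le2T+N$.
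\end{proof}

\section{Number of missed sets}\label{sec:missed}

We now show that Theorem~\ref{thm:plane} does not extend to $d\ge3$. The main case is $d=3$. We identify $\R^3$ with the polynomials $P=c_0+c_1x+c_2x^2+c_3x^3$ that satisfy $P(1/2)=1$. Any polynomial with $P(1/2)>0$ stands for the point $P/P(1/2)$. In this model, a convex hull consists of the nonzero nonnegative combinations of its generators, and a line spans a two-dimensional space of polynomials. For $t\ne1/2$, the condition $P(t)>0$ defines a halfspace.

Fix an integer $r\ge1$. Let $R=2^{52}$ and $t_l=R^l$. For $l\in[r]$ let $I_l$ be the open interval $(t_l/2,t_l)$, and let $X$ be the union of these intervals. Let $\Sigma$ be the set of powers of two in $[1,t_{r+1}]$ that lie in none of the intervals $(t_l/16,8t_l)$, $l\in[r]$. Then $\Sigma$ contains $1$ and $t_{r+1}$, it has $O(r)$ elements, and consecutive elements have ratio at most $128$. For $s\in\Sigma$ and $t\in X$ we have $t\le s/8$ or $t\ge8s$.

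We define $|\Sigma|+3$ convex sets, which we call \emph{envelopes}:
\begin{align*}
E_s&=\conv\{(x+s)(x-t)^2\mid t\in X\}\qquad\text{for } s\in\Sigma\cup\{0\},\\
E_\infty&=\conv\{(x-t)^2\mid t\in X\},\\
E_*&=\conv\{(x+t)(x-t)^2\mid t\in X\}.
\end{align*}
We also put $q_t=x(x-t)^2$ for $t\in X$, and $y_l=(x-t_{l-1})(x-t_l)$ for $l\in[r]$. The polynomial $y_l$ is negative on $I_l$, and positive on $X\setminus I_l$ and at $1/2$.

The next lemma says that a line through all the envelopes is tied to one of the intervals $I_l$.

\begin{lemma}\label{lem:local}
If a line $\ell$ meets all envelopes, then for some $l\in[r]$ it is disjoint from
\[G_l=\conv\big(\{q_t\mid t\in X\setminus I_l\}\cup\{y_1,\dots,y_l\}\big).\]
\end{lemma}

\begin{proof}
The line contains a point $P\in E_0$ and a point $P'\in E_\infty$. We write them as
\[P=x(x^2-Bx+Bw),\qquad P'=x^2-Ux+V .\]
Here $B=2\Ex\xi$, $Bw=\Ex\xi^2$, $U=2\Ex\zeta$ and $V=\Ex\zeta^2$ for some random variables $\xi$ and $\zeta$ with finitely many values, all in $X$. Hence
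\[w>1,\qquad U<t_{r+1},\qquad B\le4w,\qquad V\ge U^2/4 .\]
The polynomials $P$ and $P'$ span $\ell$, and the monic cubics in their span are
\[P+\lambda P'=x^3+(\lambda-B)x^2+(Bw-\lambda U)x+\lambda V .\]

In the first step, we find $l$. The generators $x^3-tx^2-t^2x+t^3$ of $E_*$ have $c_1<0$ and $c_2<0$. Since $\ell$ meets $E_*$, there is a $\lambda<B$ with $Bw<\lambda U$. Thus $w<U$.

For $s\in\Sigma$, the generators of $E_s$ satisfy $c_1+sc_2=t^2-4st+s^2\ge s^2/2$, and they vanish at $-s$. Since $\ell$ meets $E_s$, we get
\begin{equation}\label{eq:net}
\lambda_s(s-U)+B(w-s)\ge\frac{s^2}2,\qquad\text{where}\quad
\lambda_s=s\,\frac{s^2+Bs+Bw}{s^2+Us+V}>0 .
\end{equation}
So no element of $\Sigma$ lies in $[w,U]$. Hence there are consecutive elements $s_-,s_+$ of $\Sigma$ with
\[s_-<w<U<s_+\le128s_- .\]
For $s=s_-$, inequality~\eqref{eq:net} gives $Bw\ge s_-^2/2$, and so $B\ge2^{-15}U$. For $s=s_+$, it gives $\lambda_s\ge s/2$, and so
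\[V\le2(s_+^2+Bs_++Bw)\le18s_+^2\le2^{19}U^2 .\]
The values of $\zeta$ below $U/8$ contribute at most $U/8$ to its mean $U/2$. The values above $2^{22}U$ contribute at most $V/(2^{22}U)\le U/8$. So $\zeta$ takes a value in $[U/8,2^{22}U]$. Let $I_l$ be the interval containing this value, and put $\theta=t_l$. Then $U/8\le\theta\le2^{23}U$, and therefore
\[w<U\le8\theta,\qquad B\ge2^{-38}\theta,\qquad V\ge2^{-48}\theta^2 .\]

In the second step, we separate $\ell$ from $G_l$. Consider the linear form
\[F=f_0c_0+c_1+9\theta c_2+f_3c_3,\qquad f_0=-\frac{9\theta-U}V,\qquad f_3=B(9\theta-w).\]
It vanishes on $P$ and $P'$, hence on $\ell$. By the bounds above, $-R/\theta\le f_0<0$ and $f_3\ge2^{-38}\theta^2$. Every $t\in X\setminus I_l$ satisfies $t\le\theta/R$ or $t\ge R\theta/2$. In both cases
\[F(q_t)=t^2-18\theta t+f_3>0 .\]
For $1\le k\le l$ we have $t_{k-1}t_k\le\theta^2/R$, so
\[F(y_k)=9\theta-(t_{k-1}+t_k)+f_0t_{k-1}t_k\ge9\theta-2\theta-\theta>0 .\]
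Thus $F$ is positive on $G_l$.
\end{proof}

\begin{lemma}\label{lem:space}
For every $K\ge2$ there is an $n_K=O(K^{K+1})$ such that, for all $n\ge n_K$, there is a shattered family of $n$ convex polytopes in $\R^3$ in which every line misses at least $K$ sets.
\end{lemma}

\begin{proof}
Let $r=K+K^K$ and $n_K=K^2+K(|\Sigma|+3)$. We construct a shattered family in which every envelope and every $G_l$ contains at least $K$ members. By Lemma~\ref{lem:local}, every line is disjoint from an envelope or from some $G_l$, so this suffices.

Partition $[n]$ into $K$ \emph{teams} $A_1,\dots,A_K$ of size $K$, and one \emph{group} of size at least $K$ for each envelope. There are $K^K$ sets that consist of one element from each team. Call them $A_{K+1},\dots,A_r$. Every $S\subseteq[n]$ avoids some team or meets all teams. So we can assign to $S$ a \emph{class} $l\in[r]$ such that
\[S\cap A_l=\emptyset\ \text{ if } l\le K,\qquad\qquad A_l\subseteq S\ \text{ if } l>K .\]
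Choose distinct numbers $t_S$, where $t_S\in I_l$ if $S$ has class $l$. Let $h_S$ be the halfspace $\{P\mid P(t_S)>0\}$.

If $i$ belongs to the group of an envelope, let $C_i$ be the convex hull of the generators of this envelope with parameters $t=t_S$, for all $S$ with $i\notin S$. Each generator vanishes at its own parameter and is positive at every other positive number. So $C_i\subseteq h_S$ if and only if $i\in S$.

If $i$ belongs to the team $A_a$, let
\[C_i=\conv\big(\{y_a\}\cup\{q_{t_S}\mid i\notin S\text{ and $S$ is not of class } a\}\big).\]
If $S$ has class $a$, then $i\notin S$ and $y_a\notin h_S$. If $S$ has another class, then $y_a\in h_S$, and $C_i$ has a generator outside $h_S$ exactly when $i\notin S$. Again $C_i\subseteq h_S$ if and only if $i\in S$. So the family is shattered. As the sets are polytopes, we can shift the halfspaces slightly to make them closed.

Every envelope contains the sets of its group. We claim that $C_i\subseteq G_l$ for all $l\in[r]$ and $i\in A_l$. For $l\le K$ this is immediate from the definition of $C_i$. For $l>K$, the index $i$ belongs to every $S$ of class $l$, so $C_i$ has no generator $q_t$ with $t\in I_l$. Its one generator of the form $y_a$ has $a\le K<l$. This proves the claim.
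\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:missed}]
In Lemma~\ref{lem:space} we can take $K=(1-o(1))\log n/\log\log n$. This settles $d=3$. We show that passing to the next dimension costs at most one missed set.

Let $C_1,\dots,C_n$ be a shattered family of polytopes in $\R^d$ with stabbing number $t$. For $\omega>1$, the polytopes $C_i\times\{\omega^i\}\subseteq\R^{d+1}$ are shattered. We claim that their stabbing number is at most $t+1$ when $\omega$ is large. Otherwise there are a set $I$ of $t+2$ indices and a sequence $\omega\to\infty$ such that, for each $\omega$, a flat of codimension two meets all sets with indices in $I$.

Write the points of $\R^{d+1}$ as $(x,z)$. The affine functions vanishing on this flat form a two-dimensional space. It does not contain $z$, because the flat has points of positive height. So restriction to $z=0$ is injective on this space. Hence it has a basis $f(x)+\lambda z$, $\tilde f(x)+\tilde\lambda z$, where $f$ and $\tilde f$ are orthonormal in a fixed inner product on the affine functions on $\R^d$.

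Let $j=\max I$. Since the flat meets $C_j\times\{\omega^j\}$, we have $|\lambda|,|\tilde\lambda|=O(\omega^{-j})$. Hence every $C_i$ with $i\in I\setminus\{j\}$ contains a point at which $f$ and $\tilde f$ are $O(1/\omega)$. Passing to a convergent subsequence, we obtain two linearly independent affine functions with a common zero in each of these $t+1$ sets. Their common zero set is a $(d-2)$-flat, which contradicts the definition of $t$.
\end{proof}

\section{Open questions}

For $d\ge3$, the number of sets that the best $(d-2)$-flat misses in a shattered family of size $n$ is, in the worst case, between $\Omega(\log n/\log\log n)$ and $o(n)$. We do not know its order of growth, even in $\R^3$. Is it at most polylogarithmic? One line does not suffice for all but a bounded number of sets in $\R^3$. Do two lines suffice?

Our bounds on $M(d)$ and on the constant in Theorem~\ref{thm:plane} pass through Ramsey's theorem and are probably far from the truth. In particular, we ask whether the VC-dimension of a family with stabbing number $t$ in $\R^d$ is bounded by a polynomial in both $t$ and $d$.

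\end{document}
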